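# How Does Label Noise Denoise the Inputs of a Deep ReLU Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flipping labels at random during training can improve test accuracy on noisy inputs, but existing proofs of such a gain concern linear or two-layer networks. We prove it for wide ReLU networks of any fixed depth with a linear input embedding, where all layers are trained with one constant learning rate. The main tool is an explicit law of motion. On any nondegenerate data set, label noise gradient descent (GD) multiplies the embedding by $e^{-\tau\Sigma}$, where $\tau$ is rescaled time and $\Sigma$ is the input second moment weighted by the variance of the flips. When a signal of fixed dimension is buried in $d$-dimensional Gaussian noise, this filter suppresses the noise. Label noise GD then learns any two separated classes in polynomial time from $d\,\mathrm{polylog}(d)$ samples, even at an arbitrarily small inverse-polynomial signal-to-noise ratio (SNR). This sample size is optimal up to logarithms. With the same network, initialization and learning rate, standard GD and label smoothing fit the training set but stay at chance level.

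## 1 Introduction

Resampling the labels at every step is among the cheapest regularizers for neural networks. Its local effect is understood: for smooth models and small steps, the iterates drift along the set of minimizers toward a smaller Hessian trace [2, 3, 4]. A guarantee on the test error requires following this drift globally. That has been done for few models, notably diagonal linear networks [4, 5] and two-layer linear networks [6, 7].

Huang et al. [1] raised the question for data with low SNR. They added noise to the high-frequency components of CIFAR-10 images and trained VGG-16. The advantage of label noise GD over standard GD grew with the noise level.

Their theorem treats a much simpler situation. The network has two layers, squared ReLU activation and a frozen output layer. The signal is a single vector multiplied by the label, and it occupies its own noise-free patch. They identify the activation and the depth as limitations, and list stochastic gradients as an open direction.

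In their experiment the network is deep and nonsmooth, the label is a nonlinear function of the signal, and signal and noise enter through the same vector. This motivates our question:

> *What does label noise do to a deep ReLU network, and can it make the network learn a nonlinear signal that is buried in noise?*

### 1.1 Our contributions

We answer both parts for wide networks with a linear embedding layer.

**Theorem 1.1 (Informal).** *Train a polynomially wide ReLU network of any fixed depth with the logistic loss.*

1. *On any nondegenerate data set and for any batch size, **label noise GD** moves the embedding along $E_t\approx E_0e^{-\tau(t)\Sigma}$.*
2. *On low SNR data with any two separated classes, **label noise GD** reaches test error $o(1)$ in polynomial time from $d\,\mathrm{polylog}(d)$ samples.*
3. *In the same setting, **standard GD and label smoothing** do no better than guessing the majority class, up to $o(1)$, for exponentially many steps.*

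Three aspects of the result deserve comment.

- **Depth and nonsmoothness.** To our knowledge, this is the first proof that label noise improves the test error of a deep nonlinear network. There is no weight decay, learning rate schedule or refitting.
- **Sample size.** The exponent of $d$ depends neither on the SNR nor on the shape of the classes. XOR, parities of any fixed order and concentric rings are all learned from nearly linearly many samples.
- **Supervised feature learning.** If the two classes are flipped at different rates, the filter depends on the labels. It can then find a hidden direction even in white inputs, whose second moment carries no information.

## 2 Problem Setup

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\hat z=z/\|z\|$.

**Data generating process.**

**Definition 2.1.** Fix $k\ge1$ and a distribution of pairs $(s,y)$, with $s$ in the unit ball of $\mathbb R^k$ and $y\in\{\pm1\}$. Both labels have positive probability, and the two conditional distributions of $s$ have disjoint supports. For an unknown $U\in\mathbb R^{d\times k}$ with orthonormal columns, set
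$$x=\mu Us+\xi,\qquad \xi\sim\mathcal N\big(0,(I_d-UU^\top)/d\big)\text{ independent of }(s,y).$$

The noise has norm close to 1, so $\mu$ is the SNR in the sense of [1]. The model follows the spiked covariates model of Ghorbani et al. [10], whose high-frequency noise experiment was adopted in [1]. In [10] the signal directions have larger variance than the noise directions. Here they may have far smaller variance.

**Neural network and loss function.** Let $\sigma$ be the ReLU, with $\sigma'(0)=0$. The network is
$$f(x)=a^\top\sigma\Big(\tfrac1{\sqrt m}\tilde W_L\cdots\sigma\big(\tfrac1{\sqrt m}\tilde W_2\,\sigma(\tilde W_1Ex)\big)\cdots\Big),$$
with embedding $E\in\mathbb R^{r\times d}$ and $L$ hidden layers of width $m$. At initialization, $E$ has independent $\mathcal N(0,1/r)$ entries, each $\tilde W_l$ has independent $\mathcal N(0,2)$ entries, and $a=0$.

The training set consists of $n$ independent samples $(x_i,y_i)$. The loss is $\ell(z)=\log(1+e^{-z})$, and the test error is $L_{\mathcal D}(f)=\mathbb P(yf(x)\le0)$.

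The infinite-width kernel of the hidden layers [13, 14] is
$$\mathsf K(z,z')=\|z\|\|z'\|\,\kappa_L(\langle\hat z,\hat z'\rangle),\qquad \kappa_1(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi},$$
where $\kappa_L$ is the $L$-fold composition of $\kappa_1$. Its reproducing kernel Hilbert space is denoted by $\mathcal H$.

**Label noise GD for binary classification.** Fix flip rates $p_{+1},p_{-1}\in(0,1/2)$, and put $v(y)=p_y(1-p_y)$ and $v_i=v(y_i)$.

> **Algorithm 1.** For $t=0,1,\dots$:
> 1. Draw a uniformly random subset $\mathcal B\subseteq[n]$ of size $B$.
> 2. Independently for each $i$, set $\tilde y_i=-y_i$ with probability $p_{y_i}$, and $\tilde y_i=y_i$ otherwise.
> 3. Update all parameters by a gradient step of size $\eta$ on $\frac1B\sum_{i\in\mathcal B}\ell(\tilde y_if(x_i))$.

With $B=n$ and equal flip rates, this is the algorithm of [1]. We compare it with two full-batch methods. *Standard GD* uses the true labels. *Label smoothing GD* uses the expected loss under the flips, which is minimized at the outputs
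$$f_i^*=y_i\log\frac{1-p_{y_i}}{p_{y_i}}.$$

## 3 Main results

**Assumption 3.1.** The distribution of $(s,y)$, the flip rates, the depth $L\ge2$, and constants $\lambda\in[0,1)$ and $D\ge2$ are fixed, while $d\to\infty$. The constant $C$ is sufficiently large in terms of the distribution and the flip rates. The constant $C'$ is sufficiently large in terms of all fixed quantities.

1. The SNR satisfies $\mu\ge d^{-D}$ and
$$\Big\|\,d\mu^2\,\frac{\mathbb E[v(y)ss^\top]}{\mathbb E\,v(y)}-\lambda I_k\Big\|\le\log^{-C}d.$$
2. The embedding dimension and sample size satisfy $\log^Cd\le r\le d/\log^Cd$ and $rd\log^Cd\le n\le d^D$.
3. The width and learning rate satisfy $d^{24C'}\le m\le e^d$ and $\eta=nd^{-C'}/m$.

The smallest permitted $r$ gives $n=d\,\mathrm{polylog}(d)$. Condition 1 covers three cases of interest.

- **Low SNR, arbitrary signal.** If $d\mu^2\le\log^{-C}d$, the matrix inequality holds with $\lambda=0$. By condition 2, this includes the regime $n\,\mathrm{SNR}^2\le1$ that defines low SNR in [1], up to logarithms.
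- **Isotropic signal, constant gap.** Suppose the flip rates are equal and $\mathbb E\,ss^\top$ is a multiple of the identity, as for parities. It suffices that the signal's second moment per direction is any fixed fraction $\lambda<1$ of that of the noise.
- **White inputs.** Suppose $k=1$, $\mathbb E\,xx^\top=I_d/d$, and $y$ is correlated with $s^2$. Flip the class with the smaller mean of $s^2$ more often. Then $\lambda=\mathbb E[v(y)s^2]/(\mathbb E\,v(y)\,\mathbb E\,s^2)<1$.

We begin with the methods that use no label noise.

**Theorem 3.2 (GD and label smoothing fail).** *Under Assumption 3.1, with probability $1-o(1)$, both standard GD and label smoothing GD satisfy the following for all $1\le t\le\exp(m^{1/8})$.*

- *The training objective is within $\mathrm{poly}(d)/t$ of its infimum.*
- *The test error satisfies $L_{\mathcal D}(f_t)\ge\min\{\mathbb P(y=1),\mathbb P(y=-1)\}-o(1)$.*

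**Theorem 3.3 (Label noise GD generalizes).** *Under Assumption 3.1, for every batch size $1\le B\le n$ there is a deterministic $T=\Theta\big(Bd\log d/(\eta^2m)\big)$ such that, with probability $1-o(1)$, Algorithm 1 satisfies:*

- *$\max_i|f_T(x_i)-f_i^*|=o(1)$;*
- *$L_{\mathcal D}(f_T)\le\log^{-3}d$.*

The time $T$ is polynomial in $d$ whenever $m$ is. Label smoothing has the same expected update as Algorithm 1, so the gain is caused by the fluctuations.

The next theorem identifies their effect without any distributional assumption. Define
$$\Sigma=\frac1n\sum_{i=1}^nv_ix_ix_i^\top,\qquad \tau(t)=\frac{\eta^2m}{2B}\,t,\qquad z_i(\tau)=E_0e^{-\tau\Sigma}x_i,\qquad\beta=\frac{\eta m}{n}.$$

**Theorem 3.4 (Label noise is an exponential filter).** *There is $C_0$, depending only on $L$ and the flip rates, with the following property. Fix any data set, any $E_0$ and any $\tau_*\ge1$. Let $M\ge2$ bound $n,d,r,\max_i\|x_i\|,\|E_0\|,\tau_*$ and $\log m$. Suppose that*
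$$\big[\mathsf K(z_i(\tau),z_{i'}(\tau))\big]_{i,i'\le n}\succeq I/M\quad\text{for }0\le\tau\le\tau_*,\qquad m^{-1/24}\le\beta\le M^{-C_0}.$$
*Let $T$ be the last step with $\tau(T)\le\tau_*$. With probability at least $1-1/m$, for all $t\le T$,*
$$\big\|E_t-E_0e^{-\tau(t)\Sigma}\big\|\le\beta^{1/3},\qquad\max_l\|\tilde W_{l,t}-\tilde W_{l,0}\|\le1.$$
*Moreover, $\max_i|f_t(x_i)-f^*_i|\le\beta^{1/3}$ for $\beta^{-2}\le t\le T$.*

The eigenvalue hypothesis is the usual nondegeneracy condition of kernel analyses, imposed along an explicit curve. We verify it for Definition 2.1.

Finally, at low SNR the sample size in Theorem 3.3 is optimal up to logarithms.

**Proposition 3.5.** *Let $k=1$, let $s=y$ be uniform on $\{\pm1\}$, and let $U$ be a uniformly random unit vector. If $n\le d/2$ and $d\mu^2=o(1)$, every learning algorithm has expected test error at least $1/2-o(1)$.*

**Comparison with Huang et al. [1].** Theorem 3.3 allows any depth $L\ge2$, ReLU activation, a trained output layer, minibatches and nonlinear labels. It does not contain their theorem, because the data models differ. Their separate signal patch permits learning with $n\ll d$, which Proposition 3.5 rules out here.

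**Comparison with sharpness theory [2, 3, 4].** The filter is what the Hessian-trace principle formally predicts for this network. The existing theorems do not establish it. The limit theorem of [4] needs a $C^3$ loss and sends $\eta\to0$ for a fixed model. The quantitative result of [3] needs Lipschitz Hessians and concludes stationarity. Theorem 3.4 handles ReLU, has polynomial bounds, and gives the embedding's trajectory in closed form.

## 4 Proof Sketch

The proof has two main ingredients. The first is an averaging argument that uses no second derivatives of the network. The second is a norm bound for a readout that keeps interpolating while its features change.

### 4.1 Fast–slow decomposition

Set $b=\sqrt m\,a$ and $W_l=\tilde W_l/\sqrt m$. Then
$$f(x)=\langle b,h(Ex;W)\rangle,\qquad h(z;W)=\sigma(W_L\cdots\sigma(W_1z)).$$
Let $J(z;W)$ be the Jacobian of $h$ in $z$, as computed by backpropagation. Write $h_{t,i}$ and $J_{t,i}$ for the values at $(E_tx_i;W_t)$. Let $H_t$ have rows $h_{t,i}^\top$, and put $K_t=H_tH_t^\top$. We also write $f_t=H_tb_t$ for the vector of training outputs.

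With $\phi$ the sigmoid, define
$$g_{t,i}=\frac nB\mathbf 1\{i\in\mathcal B\}\big(\phi(f_{t,i})-\mathbf 1\{\tilde y_i=1\}\big).$$
Algorithm 1 becomes
$$
\begin{aligned}
b_{t+1}&=b_t-\beta H_t^\top g_t,\\
E_{t+1}&=E_t-\frac\beta m\sum_ig_{t,i}J_{t,i}^\top b_tx_i^\top,\\
W_{l,t+1}&=W_{l,t}-\frac\beta{m^2}\sum_ig_{t,i}\nabla_{W_l}f_t(x_i).
\end{aligned}\tag{1}
$$
The readout is fastest, the embedding is slower, and the hidden layers are slowest.

We write $X\lesssim Y$ or $X=O_M(Y)$ when $\|X\|\le M^cY$ for a constant $c$ that depends only on $L$ and the flip rates. Let $V=\mathrm{diag}(v_i)$. Conditionally on the past,
$$\mathbb E\,g_t=e_t:=\phi(f_t)-\phi(f^*),\qquad\mathbb E\,g_tg_t^\top=\frac nBV+O_M(\|e_t\|^2).\tag{2}$$
Note also that $\phi'(f_i^*)=v_i$.

### 4.2 Proof Sketch for Theorem 3.2

Without flips, the gradients decay before the embedding can move.

**Lemma 4.1.** *Under the hypotheses of Theorem 3.4, with probability at least $1-1/m$, standard GD and label smoothing GD satisfy the following for $1\le t\le\exp(m^{1/8})$. The excess training objective is $O_M(1/(\beta t))$, and $\|E_t-E_0\|\lesssim m^{-1/2}$.*

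After a random embedding, the two classes have almost the same distribution. The later layers therefore cannot separate them.

### 4.3 Proof Sketch for Theorem 3.4

Let $N=\lceil\beta^{-2}\rceil$. The next two lemmas hold on the event of Theorem 3.4.

**First stage.** The readout fits the smoothed labels and then fluctuates around them.

**Lemma 4.2.** *For $N\le t\le T$, we have $\|f_t-f^*\|\lesssim\sqrt\beta$.*

**Second stage.** The fluctuation of the readout is correlated with the gradient that restores it. The product of the two in (1) has a nonzero mean. Divide time into blocks of $N$ steps, each of duration $\delta=\tau(N)\in[1/(2m),\,n^2/m]$.

**Lemma 4.3.** *Consider any complete block after the first. Use unprimed symbols for its start and primed symbols for its end. For some $\alpha$ with $\|\alpha\|\lesssim\sqrt\beta$,*
$$
\begin{aligned}
E'&=E-\delta E\Sigma+O_M(\sqrt\beta/m),\\
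b'&=b+H^\top\alpha-\delta\mathcal Lb+O_M(\sqrt\beta/m),\qquad\mathcal L=\frac1n\sum_iv_i\|x_i\|^2J_iJ_i^\top.
\end{aligned}
$$

The embedding descends the weighted squared norm of the features. Wide ReLU layers preserve norms, so this drift is linear at every depth. The second equation shows that the readout also descends a penalty on the gradient of the network with respect to the embedded input.

### 4.4 Proof Sketch for Theorem 3.3

A good embedding does not by itself imply generalization. The readout memorizes the training set long before the noise is filtered, and it is never reset. We control it by comparison with a path of interpolants.

**Proposition 4.4.** *Work on the event of Theorem 3.4. Let $(F_\tau)_{0\le\tau\le\tau_*}$ be a $C^1$ path in $\mathcal H$ with $\|F_\tau\|_{\mathcal H},\|\dot F_\tau\|_{\mathcal H}\le M$. Suppose that, for all $i$ and $\tau$, we have $|F_\tau(z_i(\tau))-f_i^*|\le\beta$ and $F_\tau$ is $\Gamma$-Lipschitz on the ball of radius $1/M$ around $z_i(\tau)$. Then*
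$$\|b_T\|\le2\|F_0\|_{\mathcal H}+2\int_0^{\tau_*}\|\dot F_\tau\|_{\mathcal H}\,d\tau+\Gamma\sqrt{r\tau_*\operatorname{tr}\Sigma}+1.$$

Our path first interpolates with one narrow spike per sample. Once the filter has exposed the signal, it switches to a polynomial of the signal plus small spikes. The features keep shrinking, so the early spikes contribute little on the final scale. A uniform convergence bound then gives the test error.

## 5 Conclusion and limitation

In a wide deep ReLU network, label noise applies an explicit exponential filter to the inputs. At low SNR, this filter lets the network learn nonlinear signals from a nearly optimal number of samples.

**Limitations.** The analysis uses a linear embedding and a parameterization in which the hidden layers move little. The width and time are large polynomials, and the stopping time depends on the SNR. Theorem 3.3 assumes separated classes and isotropic Gaussian noise orthogonal to the signal. Theorem 3.2 compares the algorithms at equal hyperparameters, and does not exclude that GD succeeds under another scaling. We report no experiments, and whether the filter accounts for the VGG-16 observations of [1] remains an empirical question.

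## References

[1] W. Huang, A. Han, Y. Song, Y. Chen, D. Wu, D. Zou, T. Suzuki. How does label noise gradient descent improve generalization in the low SNR regime? NeurIPS 2025.

[2] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT 2020.

[3] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS 2021.

[4] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR 2022.

[5] J. Z. HaoChen, C. Wei, J. D. Lee, T. Ma. Shape matters: understanding the implicit bias of the noise covariance. COLT 2021.

[6] A. Stéphanovitch, A. Stromme. Label noise improves implicit regularization in linear networks for matrix sensing. arXiv:2612.13581.

[7] T. Zhang, Z. Zhou, M. Wang, A. Han, W. Huang, T. Suzuki, J. Yan. On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397.

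[8] K. Gatmiry, Z. Li, S. J. Reddi, S. Jegelka. Simplicity bias via global convergence of sharpness minimization. arXiv:2410.16401.

[9] S. Takakura, T. Suzuki. Mean-field analysis on two-layer neural networks from a kernel perspective. ICML 2024.

[10] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. When do neural networks outperform kernel methods? NeurIPS 2020.

[11] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.

[12] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML 2019.

[13] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS 2009.

[14] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS 2016.

[15] J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. J. Differential Equations, 1977.

[16] P. Bartlett, A. Montanari, A. Rakhlin. Deep learning: a statistical viewpoint. Acta Numerica, 2021.

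[17] K.-C. Li. On principal Hessian directions for data visualization and dimension reduction. JASA, 1992.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.

# Appendix

## A Additional related works

**Label noise.** The closest mechanism appears in Zhang et al. [7], who show that oscillations of the second layer shrink the first layer of a two-layer linear network. Takakura and Suzuki [9] combine label noise with a fast output layer in mean-field two-layer networks. Gatmiry et al. [8] prove global convergence of the sharpness flow for two-layer networks with certain smooth activations. Stéphanovitch and Stromme [6] separate label noise SGD from GD in matrix sensing, by a non-quantitative argument.

**Techniques.** Treating the fast variable as an Ornstein–Uhlenbeck process over successive blocks comes from [2, 3]. Lemma 4.1 is a lazy training statement in the sense of [11]. The count of switched gates in Lemma B.2 follows [12]. The comparison with a moving interpolant is modelled on Moreau's sweeping process [15], and the split into a simple part and spikes is standard in benign overfitting [16]. Label-weighted second moments underlie classical spectral estimators [17]. Here such a matrix arises from the training noise.

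## B Preliminary Lemmas

Plain $O(\cdot)$ hides only constants depending on the fixed quantities.

**Lemma B.1.** *For $L\ge2$, we have $\kappa_L(t)=\sum_{j\ge0}c_jt^j$ with $c_j=\Omega((j+1)^{-5/2})$. Consequently, for every tensor $Z$ of order $j$, the function $z\mapsto\|z\|\langle Z,\hat z^{\otimes j}\rangle$ has $\mathcal H$-norm $O((j+1)^{5/4}\|Z\|_F)$.*

*Proof.* Since $\kappa_1''(t)=1/(\pi\sqrt{1-t^2})$,
$$\kappa_1(t)=\frac1\pi+\frac t2+\sum_{i\ge0}\frac{\binom{2i}{i}4^{-i}}{\pi(2i+1)(2i+2)}t^{2i+2}.$$
The even coefficients have the claimed size. Coefficientwise, $\kappa_2\ge\frac12\kappa_1+\frac1{2\pi}\kappa_1^2\ge\frac12\kappa_1+\frac t{4\pi}\kappa_1$ and $\kappa_{l+1}\ge\frac12\kappa_l$. This proves the first claim. The second follows because $z\mapsto(\sqrt{c_j}\,\|z\|\hat z^{\otimes j})_{j\ge0}$ is a feature map for $\mathsf K$. ∎

Write $h(z)=h(z;W_0)$ and $J(z)=J(z;W_0)$. Along any segment,
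$$h(z';W)-h(z;W)=\int_0^1J\big(z+t(z'-z);W\big)(z'-z)\,dt.\tag{3}$$
Indeed, the segment splits into finitely many intervals on which each preactivation is linear and either nonzero or identically zero. In the second case its gate does not affect the directional derivative.

**Lemma B.2.** *If $m/r^3$ exceeds a constant depending on $L$, the following hold with probability at least $1-m^{-2}$, for all unit vectors $z,z'\in\mathbb R^r$.*

1. *$\|W_{l,0}\|\le5$ for all $l$.*
2. *$\langle h(z),h(z')\rangle=\mathsf K(z,z')+O(m^{-1/4})$.*
3. *If $m^{-3/8}\le\omega\le1$, $\|\tilde z-z\|\le\omega$ and $\max_l\|W_l-W_{l,0}\|\le\omega$, then $\|J(\tilde z;W)-J(z)\|=O(r\sqrt{\log m}\,\omega^{1/3})$.*
4. *$\|J(z)^\top h(z)-z\|=O(r\sqrt{\log m}\,m^{-1/16})$.*

*Proof.* Part 1 is the standard bound for Gaussian matrices. Take a $1/m$-net of the sphere with at most $(3m)^r$ points. Conditionally on the earlier layers, the rows of the next layer are independent Gaussians. Let $J_l$ be the Jacobian of the first $l$ layers, with $J_0=I$. A union bound gives three facts at all net points and all layers.

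- The inner product of two feature vectors is within $O(m^{-1/4})$ of its conditional mean. Bernstein's inequality bounds each failure probability by $e^{-\Omega(\sqrt m)}$.
- For every $\vartheta\ge m^{-1/4}$, at most $O(\vartheta m)$ preactivations have absolute value at most $\vartheta/\sqrt m$. The Dvoretzky–Kiefer–Wolfowitz inequality gives the same failure bound.
- Every entry of $W_{l,0}J_{l-1}$ is $O(\sqrt{r\log m/m})$, by the Gaussian tail bound.

The conditional mean in the first fact is the one-layer kernel of the previous features. It is Lipschitz in their Gram matrix when their norms are near 1. Induction on $l$ proves part 2 on the net, and part 1 extends it to the sphere.

For part 3, compare both Jacobians with the one at the net point nearest to $z$. Each preactivation vector moves by $O(\omega)$. A gate can switch only if its preactivation is at most $\vartheta/\sqrt m$ in absolute value or moves by at least that amount. With $\vartheta=\omega^{2/3}$, the number of switched gates is $O(\vartheta m+\omega^2m/\vartheta^2)=O(\omega^{2/3}m)$.

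Let $\Theta_l$ be the diagonal gate matrix at the net point, and mark perturbed quantities by primes. Then
$$J_l'-J_l=\Theta_l'(W_l'J_{l-1}'-W_{l,0}J_{l-1})+(\Theta_l'-\Theta_l)W_{l,0}J_{l-1}.$$
By the third fact, the last term has Frobenius norm $O(r\sqrt{\log m}\,\omega^{1/3})$. Induction proves part 3.

For part 4, let $w$ be a unit vector and compute $\|h(z+\omega w)\|^2-\|h(z)\|^2$ in two ways. By (3) and part 3, it equals $2\omega\langle h(z),J(z)w\rangle+O(r\sqrt{\log m}\,\omega^{4/3})$. By part 2 and homogeneity, it equals $2\omega\langle z,w\rangle+O(\omega^2+m^{-1/4})$. Take $\omega=m^{-3/16}$. ∎

The last lemma describes the filtered data under Assumption 3.1. Put
$$\Lambda=\log d,\qquad\gamma=\Lambda^{-C/2},\qquad\varepsilon=\gamma\Lambda^2,\qquad j_0=\lceil\Lambda^2\rceil,\qquad\bar v=\mathbb E\,v(y).$$
Rescale by $S=d\Sigma/\bar v$ and $u=\bar v\tau/d$, so that $e^{-\tau\Sigma}=e^{-uS}$. Define
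$$\theta(u)=\mu e^{(1-\lambda)u},\qquad w_i(u)=e^uz_i(\tau),\qquad\bar U=E_0U,\qquad\bar\xi_i=E_0\xi_i.$$
Condition 1 gives $\mu\sqrt d=O(1)$. We consider the range of $u\ge0$ with $\theta(u)\le1/\Lambda$, on which $u=O(\Lambda)$.

**Lemma B.3.** *With probability $1-o(1)$, we have $\|x_i\|\le2$ for all $i$, $\|E_0\|\le\sqrt d$, and the following.*

1. *The Gram matrix of the $\bar\xi_i$ together with the columns of $\bar U$ is entrywise within $\varepsilon$ of the identity.*
2. *Throughout the range, $w_i(u)=\theta(u)\bar Us_i+\bar\xi_i+\rho_i(u)$ with $\|\rho_i\|,\|\partial_u\rho_i\|\le\varepsilon$.*
3. *Throughout the range, the kernel matrix of the $z_i(\tau)$ has least eigenvalue at least $d^{-O(1)}$.*
4. *At any one prescribed $u$ in the range, a fresh input satisfies $\mathbb E_x\|E_0e^{-uS}x\|^2\le\Lambda e^{-2u}$.*

*Proof.* The first two bounds are standard Gaussian estimates.

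*Spectrum.* Split $S$ into blocks along the range of $U$ and its complement. Condition 1 and Hoeffding's inequality give $S_{11}=\lambda I+O(\gamma)$.

The sample second moment of $n\ge d$ independent, centered, isotropic vectors with bounded sub-Gaussian norm is $I+O(\sqrt{d/n})$ with probability $1-e^{-\Omega(d)}$ [18, Theorem 4.6.1]. Applied to the vectors $\sqrt{dv_i/\bar v}\,\xi_i$, this gives $S_{22}=I+O(\gamma)$.

Given all $(s_i,y_i)$, the $k$ columns of $S_{21}$ are centered Gaussians with covariance $O(d\mu^2/n)I$. Thus $\|S_{21}\|=O(\mu\sqrt d\,\gamma)$.

By Weyl's inequality, $k$ eigenvalues of $S$ are $\lambda+O(\gamma)$ and the rest are $1+O(\gamma)$. Let $P$ be the spectral projector of the first group. The Davis–Kahan theorem gives
$$\|P-UU^\top\|=O(\mu\sqrt d\,\gamma).\tag{4}$$

*Individual samples.* Let $X$ have rows $x_i^\top$, and let $Y=X(P-UU^\top)$. This matrix has rank at most $2k$. Since $\|X\|=O(\sqrt{n/d})$, its norm is $O(\mu\gamma\sqrt n)$. We show that this norm is spread over the rows.

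Condition on all $(s_i,y_i)$, and let $\mathcal I$ index one class, so that $|\mathcal I|=\Omega(n)$ with probability $1-o(1)$. Let $\mathcal V\subseteq\mathbb R^{\mathcal I}$ be the column span of the matrix with rows $s_i^\top$, $i\in\mathcal I$. Let $\mathsf O$ be an independent Haar orthogonal map of $\mathbb R^{\mathcal I}\ominus\mathcal V$, extended by the identity to $\mathbb R^n$.

Replacing $X$ by $\mathsf OX$ preserves its conditional law and leaves $S$ unchanged. Hence $Y$ and $\mathsf OY$ have the same law. For $i\in\mathcal I$, the projection of the $i$th basis vector on $\mathcal V$ has squared norm
$$s_i^\top\Big(\sum_{i'\in\mathcal I}s_{i'}s_{i'}^\top\Big)^{\!+}s_i=O(1/n),$$
by the law of large numbers on the span of the class support. The remaining component is mapped by $\mathsf O^\top$ to a uniform direction. Its projection on the column span of $Y$ is $O(\sqrt{\Lambda/n})$, simultaneously for all $i$ with probability $1-o(1)$. Treating both classes in this way,
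$$\|Px_i-\mu Us_i\|=O(\mu\gamma\sqrt\Lambda)\quad\text{for all }i.\tag{5}$$

*The filter.* We have
$$e^{u(I-S)}x_i=\theta(u)\,e^{u(\lambda I-S)}\frac{Px_i}\mu+e^{u(I-S)}(I-P)x_i.$$
By (5) and the eigenvalue bounds, this equals $\theta Us_i+\xi_i$ plus a remainder. The remainder and its first two derivatives in $u$ are $O(\gamma\Lambda)$. Also $\langle\xi_i,\xi_{i'}\rangle=\mathbf 1\{i=i'\}+O(\sqrt{\Lambda/d})$.

The matrix $E_0$ is independent of the data. It therefore preserves the inner products of any $\mathrm{poly}(d)$ data-dependent vectors, up to $O(\sqrt{\Lambda/r})$ times the product of their norms. Apply this to the $\xi_i$, the columns of $U$, and the remainders and their first derivatives on a grid of mesh $1/d$. Between grid points, use $\|E_0\|\le\sqrt d$. This proves parts 1 and 2.

These parts imply
$$\|w_i\|=1+o(1),\qquad\|\partial_u\hat w_i\|\le1,\qquad|\langle\hat w_i,\hat w_{i'}\rangle|\le\tfrac14\quad(i\ne i').\tag{6}$$
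Since $n4^{-j_0}=o(1)$, the Gram matrix of the tensors $\hat w_i^{\otimes j_0}$ is $I+o(1)$ in operator norm. The degree $j_0$ term of the kernel alone gives a least eigenvalue of at least $c_{j_0}e^{-2u}/2$. This proves part 3.

Finally, (4) gives $\mathbb E_x\|Px\|^2\le\mu^2+\|P(I-UU^\top)\|_F^2/d=O(\mu^2)$. Hence $\mathbb E_x\|e^{u(I-S)}x\|^2=O(1)$. Markov's inequality over $E_0$ proves part 4. ∎

## C Proof of Theorem 3.4 and Proposition 4.4

We work on the event of Lemma B.2 and use $m\ge\beta^{-24}$ throughout.

Let $R=M^{C_1}$. The exponents hidden in $\lesssim$ may depend on $C_1$. The symbol $Q$ denotes powers of $M$, changing from line to line, whose exponents do **not** depend on $C_1$. We choose $C_1$ in Section C.3 and choose $C_0$ last. In particular, every $O_M(\beta^{1/9})$ term can be made as small as needed.

Let $t^\dagger$ be the minimum of $T$ and the first step at which one of the bounds
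$$\|b_t\|\le R,\qquad\|E_t-E_0e^{-\tau(t)\Sigma}\|\le\beta^{1/3},\qquad\max_l\|W_{l,t}-W_{l,0}\|\le m^{-1/2}\tag{7}$$
fails. By (1), one step changes $b$, $E$ and $W_l$ by $O_M(\beta)$, $O_M(\beta/m)$ and $O_M(\beta/m^2)$ respectively. So (7) holds up to a factor of 2 for all $t\le t^\dagger$. Lemma B.2 and the eigenvalue hypothesis then give
$$I/(2M)\preceq K_t\preceq QI\qquad(t\le t^\dagger).\tag{8}$$
In particular $\|E_tx_i\|\ge1/Q$, so Lemma B.2 applies to these points after normalization.

We prove Lemmas 4.2 and 4.3 up to time $t^\dagger$, and then show that $t^\dagger=T$.

### C.1 Proof of Lemma 4.2

Define the excess smoothed loss
$$\Phi(f)=\sum_i\int_{f_i^*}^{f_i}\big(\phi(z)-\phi(f_i^*)\big)\,dz,\qquad\Phi_t=\Phi(f_t).$$
Its gradient is $e$, its Hessian is at most $I/4$, and $\Phi_0\le n\log2$. Each $|e_i|$ is at least a constant times $\min\{|f_i-f_i^*|,1\}$. It follows that $\min\{\Phi,1\}\lesssim\|e\|^2$. It also follows that, on $\{\Phi\le n\}$, we have $\|f\|\le Q$ and $\|f-f^*\|^2\lesssim\Phi$.

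Put $\zeta_t=g_t-e_t$. For $t<t^\dagger$, (1) gives $f_{t+1}=f_t-\beta K_tg_t+O_M(\beta/m)$. Therefore
$$\Phi_{t+1}\le\Phi_t-\beta e_t^\top K_te_t+X_t+O_M(\beta^2),\qquad X_t=-\beta e_t^\top K_t\zeta_t.$$

The $X_t$ are martingale differences with $X_t^2\le Q\beta^2e_t^\top K_te_t$. By Hoeffding's lemma, the process
$$\exp\Big(\frac1{Q\beta}\sum_{j=t_1}^{t-1}\big(X_j-\tfrac\beta2e_j^\top K_je_j\big)\Big),$$
stopped at $t^\dagger$, is a supermartingale for each $t_1$. Apply Markov's inequality and a union bound, noting that $\log T\lesssim1$. With probability at least $1-m^{-2}$, for all $t_1\le t\le t^\dagger$,
$$\Phi_t\le\Phi_{t_1}+O_M(\beta)-\sum_{j=t_1}^{t-1}\Big(\frac\beta{4M}\|e_j\|^2-O_M(\beta^2)\Big).\tag{9}$$

There is a threshold $\bar\Phi\lesssim\beta$ such that the $j$th summand is at least $n\beta^2$ whenever $\Phi_j\ge\bar\Phi$. Given $t$, let $t_1$ be the last step up to $t$ at which $\Phi$ is below $\bar\Phi$, or $t_1=0$ if there is none. Then (9) gives $\Phi_t\le\Phi_{t_1}+O_M(\beta)$.

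If $t\ge N$, such a step exists, since otherwise (9) would make $\Phi_t$ negative. Thus $\Phi_t\lesssim\beta$ for $N\le t\le t^\dagger$, which proves the lemma. We also get $\Phi_t\le n$, and hence
$$\|f_t\|\le Q\qquad\text{for all }t\le t^\dagger.\tag{10}$$
∎

### C.2 Proof of Lemma 4.3

Index the steps of a block by $j=0,\dots,N$, and drop the index at $j=0$. Define
$$\Delta_j=-\beta g_j,\qquad\alpha_j=\sum_{l<j}\Delta_l,\qquad A_j=\sum_{l<j}\Delta_l\alpha_l^\top.$$
Since $\sum_j\|\Delta_j\|\lesssim1/\beta$, we have $\|E_j-E\|\lesssim1/(m\beta)$, and the hidden layers move by $O_M(1/(m^2\beta))$. Hence
$$b_j=b+H^\top\alpha_j+O_M\big(\tfrac1{m\beta^2}\big),\qquad f_j=f+K\alpha_j+O_M\big(\tfrac1{m\beta^2}\big).\tag{11}$$
After the first block, Lemma 4.2 and (8) give $\|\alpha_j\|\lesssim\sqrt\beta$. These estimates also hold in a block that is cut short by $t^\dagger$.

**Lemma C.1.** *Let $\nu=N\beta^2n/B$. With probability at least $1-m^{-2}$, every complete block in $[N,t^\dagger]$ satisfies*
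$$A_N=-\frac\nu2V+O_M(\sqrt\beta),\qquad\sum_{j<N}\Delta_j\otimes A_j=O_M(\sqrt\beta).$$

*Proof.* We apply Azuma's inequality entrywise. Each martingale difference is first multiplied by the indicator that its step precedes $t^\dagger$ and that the bounds just proved have held so far. These indicators are predictable, and they equal 1 in the blocks under consideration. The union bound over blocks and entries costs a factor $O_M(1)$.

Let $\bar\alpha_j=\alpha_j+K^{-1}(f-f^*)$, so that $\|\bar\alpha_j\|\lesssim\sqrt\beta$. By (11) and a Taylor expansion of $\phi$,
$$\bar\alpha_{j+1}-\bar\alpha_j=\Delta_j=-\beta VK\bar\alpha_j-\beta\zeta_j+O_M(\beta^2).$$
Put $G=\beta\sum_{j<N}\bar\alpha_j\bar\alpha_j^\top$. Both $N\beta^{5/2}$ and $\sqrt N\beta^{3/2}$ are $O(\sqrt\beta)$, so Azuma's inequality and (2) give
$$\sum_{j<N}\Delta_j\bar\alpha_j^\top=-VKG+O_M(\sqrt\beta),\qquad\sum_{j<N}\Delta_j\Delta_j^\top=\nu V+O_M(\beta).$$
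Telescoping $\bar\alpha_j\bar\alpha_j^\top$ over the block yields
$$VKG+GKV=\nu V+O_M(\sqrt\beta).$$

Without the error term, the solution is $G=\frac\nu2K^{-1}$. Multiplying on both sides by $V^{-1/2}$ gives a Lyapunov equation with the positive definite matrix $V^{1/2}KV^{1/2}$. By (8), its solution operator has norm $O_M(1)$. Thus $G=\frac\nu2K^{-1}+O_M(\sqrt\beta)$. The first claim follows from $A_N=\sum_j\Delta_j\bar\alpha_j^\top-\alpha_N\bar\alpha_0^\top$.

For the second claim, summation by parts gives
$$\sum_{j<N}\Delta_j\otimes A_j=\alpha_N\otimes A_N-\sum_{j<N}(\alpha_j+\Delta_j)\otimes\Delta_j\otimes\alpha_j.$$
The first term is $O_M(\sqrt\beta)$. The terms with two factors $\Delta_j$ sum to $O_M(N\beta^{5/2})$. In the remaining terms, write $\Delta_j=-\beta e_j-\beta\zeta_j$. The part with $e_j$ is $O_M(N\beta^{5/2})$, and the martingale part is $O_M(\sqrt N\beta^2)$. ∎

We now finish the proof of Lemma 4.3. By part 3 of Lemma B.2 with $\omega=m^{-3/8}$, every Jacobian of sample $i$ in the block is within $O_M(\beta^3)$ of $J_i$. The same holds on the segments between its embedded positions. So (1), (3) and (11) give
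$$m(E_j-E)=\sum_i\alpha_{j,i}J_i^\top b\,x_i^\top+\sum_{i,i'}(A_j)_{ii'}J_i^\top h_{i'}x_i^\top+O_M(\beta^2),\tag{12}$$
$$h_{j,i}=h_i+J_i(E_j-E)x_i+O_M(\beta^2/m).\tag{13}$$

Take $j=N$ in (12). Use Lemma C.1, the relation $J_i^\top h_i=Ex_i+O_M(\beta^{3/2})$ from Lemma B.2, and $\delta=\nu n/(2m)$. This gives the equation for $E'$.

Next insert (13) and then (12) into $b'-b=\sum_{j,i}\Delta_{j,i}h_{j,i}$. The second sum in (12) contributes $O_M(\sqrt\beta/m)$, by the tensor bound of Lemma C.1. What remains is
$$b'-b=H^\top\alpha_N+\frac1m\sum_{i,i'}(A_N)_{ii'}\langle x_i,x_{i'}\rangle J_iJ_{i'}^\top b+O_M(\sqrt\beta/m).$$
Substituting the value of $A_N$ gives the equation for $b'$. ∎

### C.3 Proof of Theorem 3.4

We show that (7) holds at $t^\dagger$, which forces $t^\dagger=T$. There are at most $Qm$ blocks.

*Hidden layers.* Their total movement is $O_M(1/(m\beta))<m^{-1/2}$.

*Embedding.* Lemma 4.3 gives $E'=Ee^{-\delta\Sigma}+O_M(\sqrt\beta/m)$. Since $e^{-\delta\Sigma}$ is a contraction, the errors add. The first block and a final partial block contribute $O_M(1/(m\beta))$. The total is $O_M(\sqrt\beta)<\beta^{1/3}$.

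*Readout.* In a complete block after the first, let $\Pi$ and $\Pi'$ be the projectors onto the row spaces of $H$ and $H'$. Lemma 4.3 gives $\|H'-H\|\le Q/m$. By (8), $\|\Pi'-\Pi\|\le Q/m$.

For any $c\in\mathbb R^m$ with $\|c\|\le M$, put $\tilde c=c+\Pi(b-c)$. We claim that
$$
\begin{aligned}
\|(I-\Pi')(b'-c)\|^2\le{}&\|(I-\Pi)(b-c)\|^2+\frac\delta2\langle\tilde c,\mathcal L\tilde c\rangle\\
&+\frac Qm\|b-c\|\,\|\Pi(b-c)\|+O_M(\sqrt\beta/m).
\end{aligned}\tag{14}
$$

To prove it, let $w=(I-\Pi)(b-c)$, so that $b=w+\tilde c$. Since $(I-\Pi)H^\top=0$, Lemma 4.3 gives
$$\|(I-\Pi)(b'-c)\|^2=\|w\|^2-2\delta\langle w,\mathcal L(w+\tilde c)\rangle+O_M(\sqrt\beta/m).$$
As $\mathcal L\succeq0$, the middle term is at most $\frac\delta2\langle\tilde c,\mathcal L\tilde c\rangle$. Replacing $\Pi$ by $\Pi'$ on the left adds
$$\|\Pi(b'-c)\|^2-\|\Pi'(b'-c)\|^2\le2\|\Pi'-\Pi\|\,\|b'-c\|\,\|\Pi(b'-c)\|.$$
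Together with $b'=b+O_M(\sqrt\beta)$, this proves (14).

Now take $c=0$. By (8) and (10), $\|\Pi_tb_t\|\le Q$ for all $t\le t^\dagger$. During the first block, (11) and $b_0=0$ give $\|(I-\Pi_t)b_t\|\lesssim1/(m\beta^2)$. By (14), each later block increases $\|(I-\Pi)b\|^2$ by at most $Q(1+R)/m$. Within such a block, $b$ moves by $O_M(\sqrt\beta)$.

Hence $\|b_t\|^2\le Q(1+R)$ for all $t\le t^\dagger$. Since $Q$ does not depend on $C_1$, we can choose $C_1$ so that this is below $R^2$.

Thus $t^\dagger=T$, and the theorem follows from (7) and Lemma 4.2. ∎

### C.4 Proof of Proposition 4.4

*Transfer to finite width.* Let $\mathcal Z$ consist of the points $z_i(\tau)$, for $\tau$ on a grid of mesh $\beta$, and their translates by $\beta$ along each coordinate axis of $\mathbb R^r$. Then $|\mathcal Z|\lesssim1/\beta$.

Consider the two linear maps on $\mathbb R^{\mathcal Z}$ that send the basis vector of $z$ to $\mathsf K(z,\cdot)\in\mathcal H$ and to $h(z)\in\mathbb R^m$. Write their polar decompositions as $\mathsf O_1G_1^{1/2}$ and $\mathsf O_2G_2^{1/2}$. By Lemma B.2, $\|G_1-G_2\|\lesssim\beta^5$.

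The map $\iota=\mathsf O_2\mathsf O_1^*$ is a contraction from $\mathcal H$ to $\mathbb R^m$. The vectors $(F(z))_{z\in\mathcal Z}$ and $(\langle\iota F,h(z)\rangle)_{z\in\mathcal Z}$ equal $G_1^{1/2}\mathsf O_1^*F$ and $G_2^{1/2}\mathsf O_1^*F$. Since $\|G_1^{1/2}-G_2^{1/2}\|\le\|G_1-G_2\|^{1/2}$,
$$|\langle\iota F,h(z)\rangle-F(z)|\lesssim\beta^{5/2}\|F\|_{\mathcal H}\qquad(z\in\mathcal Z).\tag{15}$$

*One block.* At the block boundary $jN$, for $j\ge1$, use the comparator $c^{(j)}=\iota F_{\tau(jN)}$. Let $\tau'$ be the nearest grid time. Then $\|c^{(j)}-\iota F_{\tau'}\|\lesssim\beta$ and $\|Ex_i-z_i(\tau')\|\lesssim\beta^{1/3}$.

By (15), $Hc^{(j)}=f^*+O_M(\beta^{1/3})$. Hence $\|\Pi(b-c^{(j)})\|\lesssim\beta^{1/3}$.

Also by (15), the coordinate difference quotients of $z\mapsto\langle\iota F_{\tau'},h(z)\rangle$ at $z_i(\tau')$, with step $\beta$, are at most $\Gamma+O_M(\beta^{3/2})$ in absolute value. By (3) and part 3 of Lemma B.2, each coordinate of $J_i^\top c^{(j)}$ is then at most $\Gamma+O_M(\beta^{1/9})$ in absolute value. The terms added on the right of (14) are therefore at most
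$$\Xi=\delta r\Gamma^2\operatorname{tr}\Sigma+O_M(\beta^{2/9}/m).$$

*Summation.* Let $\Psi_j=\|(I-\Pi_{jN})(b_{jN}-c^{(j)})\|$. We have shown that
$$\Psi_{j+1}\le(\Psi_j^2+\Xi)^{1/2}+\|c^{(j+1)}-c^{(j)}\|.$$
By induction,
$$\Psi_j\le\Psi_1+\sqrt{j\Xi}+\int_0^{\tau_*}\|\dot F_\tau\|_{\mathcal H}\,d\tau.$$
The estimate for the first block gives $\Psi_1\le\|F_0\|_{\mathcal H}+O_M(\beta)$. At the last boundary, $\|b_T\|\le\Psi_j+\|c^{(j)}\|+O_M(\beta^{1/3})$. The claim follows from $j\delta\le\tau_*$ and $\|c^{(j)}\|\le\|F_0\|_{\mathcal H}+\int\|\dot F_\tau\|_{\mathcal H}\,d\tau$. ∎

## D Standard GD and Label Smoothing Fail to Generalize

### D.1 Proof of Lemma 4.1

For label smoothing, use $\Phi$ from Section C.1. For standard GD, use $\Phi(f)=\sum_i\ell(y_if_i)$. In both cases (1) holds with $g_t=e_t=\nabla\Phi(f_t)$.

Both functions are nonnegative with Hessian at most $I/4$, so $\|e\|^2\le\Phi/2$. Both satisfy $\Phi\lesssim\|e\|$ on $\{\Phi\le n\}$. For standard GD this follows from $|\ell'|=1-e^{-\ell}$.

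Let $\Upsilon_t=\beta\sum_{j<t}\|e_j\|$. As long as $\Upsilon_t\le m^{1/4}$, induction on (1) shows that $\|b_t\|\lesssim m^{1/4}$ and that $E$ and the $W_l$ have moved by $O_M(m^{-1/2})$. Thus (8) holds, and
$$f_{t+1}=f_t-\beta K_te_t+O_M(\beta m^{-1/2}\|e_t\|).$$
It follows that $\Phi_{t+1}\le\Phi_t-\frac\beta{4M}\|e_t\|^2$. Together with $\Phi\lesssim\|e\|$, this gives $\Phi_t\lesssim1/(\beta t)$ and
$$\beta\|e_t\|\lesssim\frac{\Phi_t-\Phi_{t+1}}{\Phi_t}\le\min\Big\{1,\ \log\frac{\Phi_t}{\Phi_{t+1}}\Big\}.$$

Let $\bar T=\exp(m^{1/8})$. The steps taken before $\Phi$ falls below $\bar T^{-2}$ contribute $O_M(m^{1/8})$ to $\Upsilon$. The later steps up to $\bar T$ contribute at most $\beta$. So $\Upsilon_t\lesssim m^{1/8}$, which is below $m^{1/4}$, and the induction continues up to $\bar T$. ∎

### D.2 Proof of Theorem 3.2

By Lemma B.3, Lemma 4.1 applies with $M=d^{O(1)}$ and $\beta=d^{-C'}$. This proves the claim about the training objective.

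With probability $1-o(1)$, we have $\|E_0U\|\le2$, and the $r$th singular value of $E_0(I-UU^\top)$ is at least $\frac12\sqrt{d/r}$. By Lemma 4.1, the same bounds hold for $E_t$ up to a factor of 2.

For a test point with signal $s$, the vector $E_tx$ is Gaussian with mean $\mu E_tUs$. Its covariance does not depend on $s$ and is at least $I/(16r)$. Any two of these Gaussians are at total variation distance $O(\mu\sqrt r)=O(\sqrt{r/d})=o(1)$. The class-conditional laws of $E_tx$ are mixtures of them, so they are equally close. Since $f_t(x)$ is a function of $E_tx$, the bound on the test error follows. ∎

## E Label Noise GD Generalizes with Low SNR

We use the notation of Lemma B.3 and work on its event.

### E.1 A path of interpolants

*A polynomial classifier.* The class supports are disjoint and compact. By the Weierstrass theorem, there is a polynomial $q_0$ with values in $[0,1]$ on the unit ball that is at least $0.9$ on class $+1$ and at most $0.1$ on class $-1$.

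Compose it with the polynomial $t\mapsto\mathbb P(\mathrm{Bin}(l,t)>l/2)$ for $l=O(\log\Lambda)$. Then map $0$ and $1$ affinely to the two values of $f^*$. By Hoeffding's inequality, the resulting polynomial $q$ satisfies
$$|q(s_i)-f_i^*|\le\Lambda^{-10}.$$
Its degree is $O(\log\Lambda)$, and its absolute coefficients sum to $e^{O(l)}$. So there is $A=\Lambda^{O(1)}\ge1$ that bounds this sum, and also bounds $|q|$ and $\|\nabla q\|$ on the ball of radius 2. The exponent depends only on the signal distribution and the flip rates.

*The stopping time.* Set $\theta_*=\Lambda^{-10}/A$ and $\theta_1=\Lambda^{-10}\theta_*$. Define $u_1$ and $u_*$ by $\theta(u_1)=\theta_1$ and $\theta(u_*)=\theta_*$. Then
$$u_1>0,\qquad u_*=\Theta(\Lambda),\qquad e^{u_1-u_*}\le\Lambda^{-10}.$$
Let $\tau_*=du_*/\bar v$, which gives the $T$ of Theorem 3.3. Take $C$ large enough that $\varepsilon\le\theta_1\theta_*$.

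*The polynomial part.* For $u_1\le u\le u_*$, define
$$\mathcal G_u(z)=\|z\|\,q\big(\bar U^\top\hat z/\theta(u)\big).$$
By Lemma B.3,
$$\bar U^\top w_i/\theta=s_i+O(\varepsilon/\theta),\qquad\|w_i\|=1+O(\theta^2+\varepsilon),$$
and the derivatives of both error terms in $u$ obey the same bounds. Since $A(\theta^2+\varepsilon/\theta)=O(\Lambda^{-10})$,
$$\mathcal G_u(w_i(u))=f_i^*+O(\Lambda^{-10}),\qquad\frac d{du}\mathcal G_u(w_i(u))=O(\Lambda^{-10}).\tag{16}$$
A monomial of degree $j$ in $\bar U^\top\hat z/\theta$ corresponds to a tensor of norm at most $(2/\theta_1)^j$. Lemma B.1 gives
$$\|\mathcal G_u\|_{\mathcal H}+\|\partial_u\mathcal G_u\|_{\mathcal H}\le e^{O(\log^2\Lambda)}=d^{o(1)}.\tag{17}$$

*The spikes.* Let $\chi$ be a smooth function with values in $[0,1]$ and $|\chi'|\le2$, equal to 0 for $u\le u_1$ and to 1 for $u\ge u_1+1$. Define
$$\bar F_u(z)=\chi(u)\mathcal G_u(z)+\|z\|\sum_i\omega_i(u)\langle\hat w_i(u),\hat z\rangle^{j_0},\qquad\omega_i=\frac{f_i^*-\chi\,\mathcal G_u(w_i)}{\|w_i\|},$$
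and put $F_\tau=e^u\bar F_u$. By (16), the coefficients $\omega_i$ and their derivatives are $O(1)$ for $u\le u_1+1$ and $O(\Lambda^{-10})$ afterwards.

**Lemma E.1.** *The path $F_\tau$ satisfies the hypotheses of Proposition 4.4 with $M=d^{O(1)}$ and $\Gamma=O(e^{u_*}A/\theta_1)$. Moreover,*
$$\|F_0\|_{\mathcal H}+\int_0^{\tau_*}\|\dot F_\tau\|_{\mathcal H}\,d\tau\le e^{u_*}\sqrt n\,\Lambda^{-5}.$$

*Proof.* By homogeneity and (6),
$$F_\tau(z_i(\tau))=\bar F_u(w_i)=f_i^*+O(n4^{-j_0}).$$
The error is smaller than any power of $1/d$, and so is at most $\beta$.

By (6), the Gram matrix of the tensors $\hat w_i^{\otimes j_0}$ has norm at most 2. The Gram matrix of their derivatives in $u$ has diagonal entries at most $j_0^2$ and other entries at most $j_0^24^{2-j_0}$ in absolute value. Its norm is therefore at most $2j_0^2$. By Lemma B.1, the sum of spikes and its derivative have $\mathcal H$-norm
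$$O\Big(j_0^{9/4}\sqrt n\,\max_i\big(|\omega_i|+|\partial_u\omega_i|\big)\Big).$$

Path length does not depend on the time parameter. Using (17), the left side of the claimed inequality, divided by $e^{u_*}$, is at most
$$
\begin{aligned}
&e^{-u_*}\|\bar F_0\|_{\mathcal H}+\int_0^{u_*}e^{u-u_*}\big(\|\bar F_u\|_{\mathcal H}+\|\partial_u\bar F_u\|_{\mathcal H}\big)\,du\\
&\qquad=O\big(\Lambda^{9/2}\sqrt n\,(e^{u_1-u_*}+\Lambda^{-10})\big)+d^{o(1)}\le\sqrt n\,\Lambda^{-5}.
\end{aligned}
$$
The same estimates bound $\|F_\tau\|_{\mathcal H}$ and $\|\dot F_\tau\|_{\mathcal H}$ by $d^{O(1)}$.

Finally, let $\|z-w_i\|\le\theta_1^2$. For $u\ge u_1$, the point $\bar U^\top\hat z/\theta$ lies in the ball of radius 2, so $\|\nabla\mathcal G_u(z)\|=O(A/\theta_1)$. The $i$th spike has gradient $O(j_0)$ at $z$. The other spikes together have gradient $O(nj_02^{-j_0})$.

These gradients do not change when $z$ is rescaled. Hence $F_\tau$ is $\Gamma$-Lipschitz on the ball of radius $e^{-u}\theta_1^2\ge d^{-O(1)}$ around $z_i(\tau)$. ∎

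### E.2 Proof of Theorem 3.3

By Lemmas B.3 and E.1, Theorem 3.4 and Proposition 4.4 apply with an $M=d^{O(1)}$ whose exponent does not depend on $C'$. Take $C'$ large. The claim about the training outputs follows from Theorem 3.4.

*The readout.* We have $\tau_*\operatorname{tr}\Sigma=u_*\operatorname{tr}S=O(d\Lambda)$ and $n\ge rd\Lambda^C$. So for $C$ large, $\Gamma\sqrt{r\tau_*\operatorname{tr}\Sigma}\le e^{u_*}\sqrt n\,\Lambda^{-5}$. Proposition 4.4 gives
$$\|b_T\|\le R_b:=e^{u_*}\sqrt n\,\Lambda^{-4}.$$

*The embedding.* By Theorem 3.4 and part 4 of Lemma B.3, $E_T$ belongs to the deterministic set
$$\mathcal M=\{E:\ \|E\|\le d,\ \ \mathbb E_x\|Ex\|^2\le2\Lambda e^{-2u_*}\}.$$
Choose a $\beta$-net inside $\mathcal M$ whose cardinality has logarithm $O(rd\Lambda)$. Let $E$ be the net point nearest to $E_T$, and put $\tilde f(x)=\langle b_T,h(Ex;W_0)\rangle$. By (7), $|f_T(x)-\tilde f(x)|\le o(1)\|x\|$ for all $x$.

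Let $\varkappa=\min_y\log\frac{1-p_y}{p_y}>0$. Let $\psi$ be the ramp function that equals 1 below $\varkappa/4$ and 0 above $\varkappa/2$. Then $\psi(y_i\tilde f(x_i))=0$ for every $i$.

*Uniform convergence.* We use the Rademacher bound for linear predictors [19, Chapters 3 and 5]. For a fixed feature map $\varphi$, with probability at least $1-\delta_0$, every $b$ with $\|b\|\le R_b$ satisfies
$$\mathbb E\,\psi(y\langle b,\varphi(x)\rangle)\le\frac1n\sum_i\psi(y_i\langle b,\varphi(x_i)\rangle)+\frac{8R_b}\varkappa\sqrt{\frac{\mathbb E\|\varphi(x)\|^2}n}+\sqrt{\frac{\log(1/\delta_0)}{2n}}.$$
The weights $W_0$ are independent of the data. We may therefore apply the bound to $\varphi(x)=h(Ex;W_0)$ for every net point $E$ and take a union bound. This gives
$$\mathbb P\big(y\tilde f(x)\le\varkappa/4\big)=O\Big(\Lambda^{-7/2}+\sqrt{rd\Lambda/n}\Big).$$
Since $\mathbb P(\|x\|>2)=e^{-\Omega(d)}$, we conclude that $L_{\mathcal D}(f_T)\le\Lambda^{-3}$. ∎

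## F Proof of Proposition 3.5

The training data are equivalent to the vectors $y_ix_i=\mu U+\xi_i'$, where $\xi_i'=y_i\xi_i$, together with labels that are independent of these vectors and of $U$. Let $x=y\mu U+\xi$ be the test point.

For each value of $y$, the joint law of the $n+1$ vectors is rotation invariant. So the total variation distance between the cases $y=1$ and $y=-1$ equals that between the laws of their Gram matrices. We bound it after conditioning on $U$ and the $\xi_i'$.

With probability $1-o(1)$, the matrix of the $\xi_i'$ has least singular value $\Omega(1)$. There is then a vector $w$ in their span with $\langle w,\xi_i'\rangle=\mu^2$ for all $i$ and $\|w\|=O(\mu^2\sqrt d)$.

Split $\xi=\xi_\parallel+\xi_\perp$ along this span, and put $g=\xi_\parallel+yw$. The Gram entries that involve $x$ are
$$\langle x,y_ix_i\rangle=\langle g,\xi_i'\rangle,\qquad\|x\|^2=\mu^2+\|g-yw\|^2+\|\xi_\perp\|^2.$$
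The two laws of $g$ are at total variation distance $O(\sqrt d\,\|w\|)=O(d\mu^2)$.

Given $g$, the two laws of $\|x\|^2$ are translates of each other by $4|\langle g,w\rangle|$. The density of $\|\xi_\perp\|^2$ is unimodal with maximum $O(\sqrt d)$. The translation therefore contributes
$$O\big(\sqrt d\;\mathbb E|\langle g,w\rangle|\big)=O\big(\|w\|+\sqrt d\,\|w\|^2\big)=o(1).$$
The total distance is $o(1)$, so every rule for predicting $y$ errs with probability at least $1/2-o(1)$. ∎
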